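**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for the Multiplicative Image Update in ADMM-EM PET Reconstruction

The ADMM-EM method of Teng, Sun, Guo, and Kang solves the image subproblem of $L_1$-norm regularized PET reconstruction by a multiplicative update. Their main theorem assumes nonnegative data, a nonnegative system matrix without zero columns, a positive starting image, and a strictly convex subproblem. It states that the update decreases the cost monotonically and converges to the nonnegative minimizer. The original proof uses nested surrogates, counts the possible accumulation points, and invokes Ostrowski's connectedness theorem. In this paper, we prove the same theorem without these ingredients. The main observation is that the squared distance to any given point, measured in the norm of the quadratic cost and capped at a small level, becomes nonincreasing once three times the cost is added to it. Hence the first accumulation point one picks is already the limit. Without strict convexity, the argument still shows that the cost tends to its constrained minimum.

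## 1. Introduction

In positron emission tomography (PET), an activity image $X\in\mathbb R^N$ is estimated from projections $Y\in\mathbb R^M$ through the model $Y\approx PX+S$. Here $P$ is the system matrix and $S$ accounts for scattered and random events. Throughout, $P$, $Y$, and $S$ have nonnegative entries, and $\|U\|_H^2$ stands for $U^THU$. Combining weighted least squares [1] with an edge-preserving penalty gives

$$\min_{X\ge0}\ \|PX+S-Y\|_\Sigma^2+\beta\|RX\|_1, \tag{1}$$

where $\Sigma$ is diagonal with positive diagonal entries, $\beta>0$, and $R$ may have entries of either sign.

The alternating direction method of multipliers (ADMM) [2] treats (1) with an auxiliary variable $V=RX$, a scaled multiplier $\mu$, and a parameter $\rho>0$. The steps for $V$ and $\mu$ are explicit. The image step is the quadratic program

$$\min_{X\ge0}\ \Phi(X)=\|PX+S-Y\|_\Sigma^2+\frac\rho2\|RX+C\|_2^2, \tag{2}$$

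in which $C=\mu-V$ is fixed. Teng et al. [3] introduced a multiplicative update for (2) and proved its global convergence. Monotone decrease of $\Phi$ does not settle this question, because such updates have nonoptimal fixed points on the boundary of the orthant.

The proof in [3] follows the approach of Lange and Carson [4] and De Pierro [5]. One shows that successive differences tend to zero and that each accumulation point is stationary on its own face. Strict convexity then leaves finitely many accumulation points, while Ostrowski's theorem [6] makes their set connected. The sequence therefore converges, and a sign argument identifies its limit.

Related iterations have been analyzed in other ways. Eggermont [7] gave an entropy argument for the image space reconstruction algorithm, whose multiplicative factor has a constant numerator. In [3] the numerator varies with the image, and we know of no extension of that argument to this case. Sha et al. [8] treated matrices of mixed sign using auxiliary functions and a different update. Xiao and Chen [9] considered a ratio of affine functions, as in [3]. Their short argument establishes monotonicity, but the proof of Theorem 2.5 in the arXiv version takes for granted that the limiting cost is the global minimum. Łojasiewicz-type inequalities give another route for interior methods [10], at the price of establishing or citing such an inequality.

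In this paper, we derive the full theorem of [3] from two short lemmas. The first is the classical descent estimate of De Pierro [11] and Lee and Seung [12], written coordinate by coordinate. The second turns it into a monotone quantity centered at an arbitrary point. Applying an almost monotone distance at an accumulation point is the usual quasi-Fejér principle [13]. Local trapping arguments also occur in Aharoni and Censor's work on projection methods [14] and in the capture theorem for gradient methods [15]. The final sign argument is the one used in [3]. Our contribution is the capped inequality of Lemma 3, which we have not seen elsewhere, and the proof that results from it. No cited result is needed in that proof.

## 2. Methodology

### 2.1. Multiplicative Update Rule

Fix any decompositions $R=\bar R-\hat R$ and $C=\bar C-\hat C$ into parts with nonnegative entries. Put $W=\bar R+\hat R$ and

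$$\begin{aligned}
A&=P^T\Sigma P+\rho(\bar R^T\bar R+\hat R^T\hat R), & a&=P^T\Sigma S+\rho(\bar R^T\bar C+\hat R^T\hat C),\\
B&=\frac\rho2W^TW, & b&=P^T\Sigma Y+\frac\rho2W^T(\bar C+\hat C).
\end{aligned} \tag{3}$$

All four have nonnegative entries, and $A$ and $B$ are symmetric and positive semidefinite. In this notation, update (22) of [3] reads

$$X_j^{t+1}=X_j^t\,\frac{(BX^t+b)_j}{(AX^t+a)_j},\qquad j=1,\dots,N. \tag{4}$$

A pixel equal to zero is understood to remain zero.

### 2.2. Expansion of the Cost Function

Multiplying out (3) gives

$$Q:=A-B=P^T\Sigma P+\frac\rho2R^TR,\qquad a-b=P^T\Sigma(S-Y)+\frac\rho2R^TC.$$

Thus the denominator of (4) minus its numerator is half the gradient:

$$g(X):=\tfrac12\nabla\Phi(X)=(AX+a)-(BX+b). \tag{5}$$

Since $\Phi$ is quadratic, all $X,Z\in\mathbb R^N$ satisfy

$$\Phi(X)=\Phi(Z)+2g(Z)^T(X-Z)+\|X-Z\|_Q^2. \tag{6}$$

## 3. Convergence

The Karush-Kuhn-Tucker (KKT) conditions for (2) at a point $Z\ge0$ are

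$$Z_j\,g_j(Z)=0\quad\text{and}\quad g_j(Z)\ge0\qquad\text{for all }j. \tag{7}$$

By (6), they imply $\Phi(X)\ge\Phi(Z)+\|X-Z\|_Q^2$ for every $X\ge0$, so $Z$ is a global minimizer. Our hypotheses are those of [3, Assumption A.1].

*Assumption 1.*

1. Every entry of $X^0$ is positive.
2. $(P^T\Sigma P)_{jj}>0$ for every $j$.
3. $\Phi$ is strictly convex.

The third condition says that $Q$ is positive definite, so that $\|\cdot\|_Q$ is a norm and $\Phi$ has bounded sublevel sets. We need two lemmas.

**Lemma 2.** *Under Assumption 1, the iterates (4) are well defined and nonnegative, and*

$$\sum_j|g_j(X^t)|\,|X_j^{t+1}-X_j^t|\ \le\ \Phi(X^t)-\Phi(X^{t+1}). \tag{8}$$

*Proof.* Suppose that $X=X^t\ge0$, and write $d=AX+a$ and $g=g(X)$. If $X_j>0$, then $d_j\ge A_{jj}X_j>0$. Hence $X^{t+1}$ is defined and nonnegative.

Let $h=X^{t+1}-X$. Set $u_j=g_j/d_j$ when $X_j>0$ and $u_j=0$ otherwise. By (4) and (5),

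$$h_j=-X_ju_j,\qquad -g_jh_j=X_jd_ju_j^2\ge0.$$

Because $B$ is positive semidefinite, $A$ is symmetric with nonnegative entries, and $a\ge0$,

$$\|h\|_Q^2\le h^TAh\le\sum_{j,k}A_{jk}X_jX_k\frac{u_j^2+u_k^2}{2}=\sum_jX_j(AX)_ju_j^2\le-g^Th.$$

Now (6) gives $\Phi(X)-\Phi(X+h)=-2g^Th-\|h\|_Q^2\ge-g^Th=\sum_j|g_jh_j|$. $\square$

**Lemma 3.** *Under Assumption 1, for every $Z\in\mathbb R^N$ there is an $\varepsilon>0$ such that*

$$L_t=\min\{\|X^t-Z\|_Q^2,\ \varepsilon\}+3\Phi(X^t) \tag{9}$$

*is nonincreasing in $t$.*

*Proof.* Choose $\varepsilon>0$ so that

$$\|X-Z\|_Q^2<\varepsilon\quad\Longrightarrow\quad|g_j(Z)|\le2|g_j(X)|\ \text{ for all }j. \tag{10}$$

This is possible because the $j$th inequality holds everywhere if $g_j(Z)=0$, and holds near $Z$ by continuity otherwise.

Let $\delta=\Phi(X^t)-\Phi(X^{t+1})$, which is nonnegative by (8). If $\|X^t-Z\|_Q^2\ge\varepsilon$, neither term of (9) can increase at this step. Otherwise, (6), (10), and (8) give, in that order,

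$$\begin{aligned}
\|X^{t+1}-Z\|_Q^2-\|X^t-Z\|_Q^2&=-\delta-2g(Z)^T(X^{t+1}-X^t)\\
&\le-\delta+4\sum_j|g_j(X^t)|\,|X_j^{t+1}-X_j^t|\ \le\ 3\delta,
\end{aligned}$$

and again $L_{t+1}\le L_t$. $\square$

The next statement is the main theorem of [3] (Theorems A.6–A.8 there, together with monotonicity).

**Theorem 4.** *Under Assumption 1, the iterates (4) are nonnegative, $\Phi(X^t)$ is nonincreasing, and the whole sequence $\{X^t\}$ converges. Its limit satisfies (7) and is the unique solution of (2).*

*Proof.* Lemma 2 gives the first two claims. The sequence thus lies in a bounded sublevel set and has an accumulation point $Z\ge0$. Apply Lemma 3 to this $Z$. Both $L_t$ and $\Phi(X^t)$ are nonincreasing and nonnegative, so $\min\{\|X^t-Z\|_Q^2,\varepsilon\}$ converges. It tends to zero along a subsequence, and therefore $X^t\to Z$.

Passing to the limit in $X_j^{t+1}(AX^t+a)_j=X_j^t(BX^t+b)_j$ gives $Z_jg_j(Z)=0$.

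Suppose that $g_j(Z)<0$, so that $Z_j=0$. By (5), $(BZ+b)_j>0$. Hence either $b_j>0$, or column $j$ of $W$ is nonzero and $B_{jj}>0$. The numerator in (4) is at least $B_{jj}X_j^t+b_j$, so induction gives $X_j^t>0$ for all $t$. For large $t$ we have $g_j(X^t)<0$, and the factor in (4) exceeds one. A positive, eventually increasing sequence cannot tend to $Z_j=0$.

This proves (7). Consequently $\Phi(X)\ge\Phi(Z)+\|X-Z\|_Q^2>\Phi(Z)$ for all $X\ge0$ other than $Z$. $\square$

## 4. Comparison

Table 1 shows what becomes of each step of the original proof.

TABLE 1: The two proofs of Theorem 4.

| Step in [3] | Present proof |
|---|---|
| Surrogates for the data term and, in two layers, for the penalty (Sections 2.1–2.3) | One chain of inequalities (Lemma 2) |
| Boundedness (Lemma A.3) | Immediate from positive definiteness |
| Vanishing increments and shifted subsequences (Lemma A.4) | Not needed |
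| Stationarity of every accumulation point, before convergence is known (Theorem A.6) | Not needed; one limit is taken in (4) afterwards |
| Finiteness of the accumulation set, by counting faces (Theorem A.7) | Not needed |
| Ostrowski's theorem (Lemma A.2) | Not needed |
| Sign of the gradient at zero pixels (Theorem A.8) | Retained |

The substantive saving is that Lemma 3 replaces the four steps marked "Not needed." This is possible because (10) holds near every point $Z$, stationary or not, so nothing has to be learned about the accumulation points in advance. Since no faces are counted, strict convexity also plays only a minor part. The Appendix shows what the argument gives without it.

## 5. Conclusion

We have proved the convergence theorem for the ADMM-EM image update under its original hypotheses. The tools are the expansion of a quadratic, the inequality $2uv\le u^2+v^2$, and elementary facts about bounded sequences. As in [3], the theorem concerns the inner iteration with $C$ fixed. It does not address the simplified ADMM scheme that takes one image step per outer iteration.

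## Appendix

The following complement is not used in the proof of Theorem 4.

**Theorem A.1.** *Assume only conditions 1 and 2 of Assumption 1. Then $\{X^t\}$ is bounded, every accumulation point solves (2), and $\Phi(X^t)$ decreases to the minimum in (2). In particular, $\{X^t\}$ converges whenever (2) has a unique solution.*

*Proof.* The proof of Lemma 2 does not use condition 3. Lemma 3 also remains valid: since $Q$ is positive semidefinite,

$$\|g(X)-g(Z)\|_2^2=\|Q(X-Z)\|_2^2\le\lambda_{\max}(Q)\,\|X-Z\|_Q^2, \tag{A.1}$$

which is enough to arrange (10).

For each $j$, condition 2 provides an $i$ with $P_{ij}>0$, and

$$P_{ij}X_j^t\le(PX^t+S)_i\le Y_i+\sqrt{\Phi(X^0)/\Sigma_{ii}}.$$

The sequence is therefore bounded. Let $K>0$ bound all denominators in (4), and let $Z$ be any accumulation point. As in Theorem 4, Lemma 3 yields $\|X^t-Z\|_Q\to0$. Hence $g(X^t)\to g(Z)$ by (A.1).

Fix $j$ and put $c=|g_j(Z)|/(2K)$. For a positive pixel, the factor in (4) equals $1-g_j(X^t)/(AX^t+a)_j$.

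If $g_j(Z)>0$, then $0\le X_j^{t+1}\le(1-c)X_j^t$ for large $t$, so $Z_j=0$. If $g_j(Z)<0$, then $X_j^t>0$ for all $t$ by the induction in Theorem 4. In that case $X_j^{t+1}\ge(1+c)X_j^t$ for large $t$, which contradicts boundedness.

Thus $Z$ satisfies (7) and solves (2), and monotonicity gives $\Phi(X^t)\to\Phi(Z)$. If the solution is unique, the bounded sequence has only one accumulation point and converges. $\square$
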